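# Estimating the phase of a dependent percolation process

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether one sample of an unknown stationary bond percolation process on $\mathbf Z^d$, observed in growing boxes, eventually reveals whether the process percolates. For every $d\ge2$ the answer is no, even if the process is known to mix at the polynomial rate $r^{-1/(12d)}$. In the plane we determine exactly which mixing rates make the answer yes for positively associated processes with the symmetries of the lattice. Also in the plane, and without these two assumptions, we determine exactly which rates allow one to decide whether the expected cluster size is finite.

## 1 Introduction

Let $d\ge2$, and give each nearest neighbor edge of $\mathbf Z^d$ one of the states **open** and **closed**. By a **process** we mean a translation invariant probability measure $\mu$ on such configurations. We write $C$ for the open cluster of the origin, and $A\to A'$ if an open path joins $A$ to $A'$. Let $B(x,n)=x+[-n,n]^d$ and $B(n)=B(0,n)$, and let $\partial B$ be the inner vertex boundary of a box $B$. Put
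$$\pi_\mu(n)=\mu(0\to\partial B(n)),\qquad \theta(\mu)=\lim_n\pi_\mu(n),\qquad \chi(\mu)=E_\mu|C|.$$
An **estimator** is a sequence of functions $T_n$ of the configuration in $B(n)$. It is **consistent** for a quantity $F$ on a class of processes if $T_n\to F(\mu)$ $\mu$ a.s. for every $\mu$ in the class. It is **weakly consistent** if the convergence holds in probability. Estimators of indicator functions may be taken to be $\{0,1\}$-valued.

For independent percolation, Meester and Steif [9] constructed consistent estimators of $\theta$, $\chi$ and $I_{\{\theta>0\}}$. For the indicator they test whether $B(n)\to\partial B(n+n^n)$. At the critical point their proof requires either $\theta>0$ or polynomial decay of $\pi$. A proof of this decay in all dimensions is given in the recent preprint [3].

These estimators use neither the retention parameter nor its critical value, so they can be applied to a picture of unknown origin. For $\theta$ and $\chi$, estimators of this kind remain correct.

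**Theorem 1.1:** *Let $\mu$ be ergodic. Then $\mu$ a.s. the fraction of vertices of $B(n)$ connected to $\partial B(2n)$ tends to $\theta(\mu)$, and the average over $v\in B(n)$ of the size of the cluster of $v$ inside $B(n)$ tends to $\chi(\mu)\in[1,\infty]$.*

**Proof:** For $n\ge k$, the fraction lies between the averages of $I_{\{v\to\infty\}}$ and $I_{\{v\to\partial B(v,k)\}}$. For $v\in B(n-k)$, the cluster of $v$ inside $B(n)$ contains its cluster inside $B(v,k)$, and it is always contained in its full cluster. Apply the ergodic theorem and let $k\to\infty$. □

Our question is whether the *phase* can also be estimated without knowing the model. Some bound on the dependence is needed, since very rare and very large obstacles can destroy percolation. Let
$$\alpha_\mu(r)=\sup|\mu(A\cap A')-\mu(A)\mu(A')|,$$
where $A$ and $A'$ depend on the edges in $B(x,r)$ and $B(x',r)$ respectively, and $\|x-x'\|\ge3r$. A **rate** is a non-increasing function $\psi:\{1,2,\dots\}\to(0,1]$ tending to $0$. Let $\mathcal M(\psi)$ be the class of processes with $\alpha_\mu\le\psi$. This class is weakly compact, and its members are ergodic. We prove the following.

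* For every $d\ge2$, the indicator $I_{\{\theta>0\}}$ has no weakly consistent estimator on $\mathcal M(r^{-1/(12d)})$. This is our main result (Section 3).
* For $d=2$, consider the members of $\mathcal M(\psi)$ that are positively associated and have the symmetries of the lattice. On this class, $I_{\{\theta>0\}}$ has a consistent estimator if and only if $\sum\psi(r)/r<\infty$ (Section 4).
* For $d=2$, the indicator $I_{\{\chi<\infty\}}$ has a consistent estimator on $\mathcal M(\psi)$ if and only if $\sum r\psi(r)<\infty$ (Section 5).

Topological criteria for the existence of consistent tests are due to Dembo and Peres [2] for independent samples and to Nobel [11] for ergodic processes. We use their Baire category argument. The closest work on percolation is that of Baldasso [1]. He proves a finite-size criterion for symmetric associated planar models under a decoupling condition with $\sum\psi(r)/r<\infty$. The positive half of Section 4 is a variant of his argument. What is new in that section is that no estimator works under any slower rate.

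Distances are measured in the supremum norm. The letters $c$ and $K$ denote positive finite constants which may change from line to line. We repeatedly use one elementary fact: if two processes can be coupled to agree on any given box $B(x,r)$ with probability at least $1-\epsilon$, then their coefficients $\alpha(r)$ differ by at most $4\epsilon$.

## 2 Estimating indicator functions on compact classes

The following lemma is essentially from [2].

**Lemma 2.1:** *Let $\mathcal P$ be a nonempty weakly compact class of processes, and suppose that $F:\mathcal P\to\{0,1\}$ has a weakly consistent estimator. Then $\{F=0\}$ and $\{F=1\}$ are countable unions of compact sets, and they are not both dense in $\mathcal P$.*

**Proof:** The sets $\mathcal P_{i,k}=\{\mu\in\mathcal P:\mu(T_n=i)\ge2/3\text{ for all }n\ge k\}$ are closed, and they increase to $\{F=i\}$ as $k\to\infty$. By Baire's theorem, one of them has nonempty interior in $\mathcal P$. □

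It follows that the decay hypothesis in [9] cannot be avoided in some form. Moreover, the test used there, with a suitable outer box, works whenever any test does.

**Theorem 2.2:** *For a weakly compact class $\mathcal P$ of ergodic processes, the following are equivalent.*

*(a) $I_{\{\theta>0\}}$ has a weakly consistent estimator on $\mathcal P$.*

*(b) There is a sequence $g(n)\to0$ such that each $\mu\in\mathcal P$ with $\theta(\mu)=0$ satisfies $\pi_\mu(n)\le g(n)$ for all large $n$.*

*(c) There is an increasing $f$ such that the indicator of $\{B(n)\to\partial B(n+f(n))\}$ converges $\mu$ a.s. to $I_{\{\theta(\mu)>0\}}$ for all $\mu\in\mathcal P$.*

**Proof:** Assume (a). By Dini's theorem, $\pi_\mu(n)\downarrow0$ uniformly on each compact set $\mathcal P_{0,k}$. Choose $n_1<n_2<\cdots$ with $\pi_\mu(n_k)\le1/k$ on $\mathcal P_{0,k}$, and put $g(n)=1/k$ for $n_k\le n<n_{k+1}$. This gives (b).

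Assume (b), and choose $f$ strictly increasing with $g(f(n))\le n^{-d-2}$. If $\theta(\mu)=0$, the events in (c) have summable probabilities. If $\theta(\mu)>0$, there is a.s. an infinite cluster, so they occur for all large $n$. This gives (c), which clearly implies (a). □

## 3 Estimating $I_{\{\theta>0\}}$ under polynomial mixing

Throughout this section, $\psi(r)=r^{-1/(12d)}$.

**Theorem 3.1:** *For every $d\ge2$, there is no weakly consistent estimator of $I_{\{\theta>0\}}$ on $\mathcal M(\psi)$.*

By Theorem 2.2, this has a consequence which does not mention estimation.

**Corollary 3.2:** *For every $d\ge2$ and every sequence $g(n)\to0$, there is a process $\mu\in\mathcal M(\psi)$ with no infinite cluster such that $\pi_\mu(n)>g(n)$ for infinitely many $n$.*

We shall make the infinite clusters of a process as sparse as we like, without destroying them, by a change that is almost invisible in any fixed box. The new process will admit the same operation again.

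The clusters in question run nearly parallel to the first axis, and we place large sparse screens across them. A screen is attached to the paths leaving one small block on its right, and to the paths arriving at a sparse grid of windows on its left. Whatever its alignment with the grid, a block faces some window. The screens are therefore joined in infinite chains with almost no coordination, while nearly everything else is cut off. The pairing of blocks with grids is the idea behind quorum systems [8], and the chains of screens resemble the Poisson trees of [4].

Write vertices as $(t,y)\in\mathbf Z\times\mathbf Z^{d-1}$. We call $t$ the **layer** and $y$ the **row**, and think of $t$ as increasing to the right. The **length** and **width** of a set are its diameters in $t$ and in $y$. Put $Q(y,a)=y+[-a,a]^{d-1}$ and $U_L=[-L,L]\times Q(0,L^{4/7})$. Let $G_L$ be the event that

(i) every open path from the origin in the slab $\{|t|\le L\}$ stays in $U_L$, and

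(ii) some open path in $U_L$ joins layer $-L$ to layer $L$.

Call a sequence **negligible** if it tends to zero faster than every power. Let $\mathcal S$ be the class of processes $\mu$ with the following properties.

**(S1)** $\theta(\mu)>0$.

**(S2)** $\alpha_\mu(r)<\psi(r)$ for all $r$.

**(S3)** $\mu$ is the law of a translation equivariant function $\omega$ of an i.i.d. field $(\xi_x)$. For some negligible $\delta(r)$, the state of each edge at $x$ agrees, with probability at least $1-\delta(r)$, with a function of $\xi$ restricted to $B(x,r)$.

**(S4)** $\mu(G_L^c)$ is negligible.

The class $\mathcal S$ is not empty: it contains the deterministic process in which exactly the edges parallel to the first axis are open. Note that (S3) implies
$$\alpha_\mu(r)\le Kr^d\,\delta(\lfloor r/3\rfloor).\tag{1}$$

**Proposition 3.3:** *For every $\mu\in\mathcal S$ there is a sequence $\nu_N\in\mathcal S$ with $\nu_N\to\mu$ weakly and $\theta(\nu_N)\to0$.*

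**Proof:** Let $N$ be a large even integer. Constants do not depend on $N$ unless we say so. Put
$$s=N^{10d},\qquad T=N^2s,\qquad m=\frac{s}{N^{2d+1}},\qquad w=\frac m{N^2},\qquad\lambda=\frac1{Ns^d}.$$
Since $4(10d+2)/7<8d-3$, we may assume that $T^{4/7}\le w/2$.

STEP 1, *the construction.* Mark each vertex with probability $\lambda$, independently of the other vertices and of $\xi$. A marked vertex $z=(t,y)$ is a **center** if no other marked vertex of its layer is within distance $4s$. Its **screen** is $H(z)=\{t\}\times Q(y,s)$. The screens are disjoint, and their configurations in different layers are i.i.d.

A screen **covers** a set of rows if it has a vertex in each of them. A vertex is a center with probability at least $\lambda/2$. Hence, for any $y$ and any $k$ given layers,
$$P(\text{no screen in these layers covers }Q(y,w))\le e^{-k/(2Ns)}.\tag{2}$$
Move to the right from a center $z$ along its row until another screen is reached. The path traversed is the **link** of $z$. The center of the screen reached is denoted by $z^+$. The interiors of the links are disjoint and contain no screen vertices.

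For a center $z=(t,y)$ we make the following definitions.

* The **exits** of $H(z)$ are the edges from $(t,y')$ to $(t+1,y')$ with $y'\in Q(y,m)$.
* Its **windows** are the rows $y+u$ with $u\in m\mathbf Z^{d-1}$ and $\|u\|\le s-m$.
* Its **entrances** are the edges from $(t-1,y')$ to $(t,y')$ with $y'$ within distance $w$ of a window.

We first define a configuration $\omega'$. Every edge with both ends in one screen is open. Every edge with exactly one end in some screen $H$ is closed if it is neither an exit nor an entrance of $H$. All other edges keep their state in $\omega$.

Next we repair the rare places where $\omega'$ does not behave as intended. Partition the $\omega'$-open edges not contained in a screen into **pieces**, using the equivalence relation generated by sharing a vertex that lies in no screen. Each piece is a connected set of $\omega$-open edges. A piece **touches** a screen if they share a vertex, and **meets** a link if it contains an interior vertex of that link.

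A piece is **admissible** if its length is at most $T$, its width is at most $w$, and it touches either at most one screen or exactly two screens of the form $H(z),H(z^+)$. A center $z$ is **served** if some admissible piece touches $H(z)$ and $H(z^+)$ and meets no link other than that of $z$.

The **connectors** are the links of the unserved centers, together with the admissible pieces that meet none of these links. In the final configuration $\omega''$, the open edges are exactly those of the screens and of the connectors. Let $\nu_N$ be its law. The definitions give the following structure.

(∗) Distinct connectors share no vertex outside the screens. Each connector is finite and has width at most $w$. It touches at most one screen, or exactly two of the form $H(z),H(z^+)$. For every center $z$, some connector touches both $H(z)$ and $H(z^+)$.

In particular every screen lies in an infinite cluster, so $\nu_N$ satisfies (S1).

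STEP 2, *repairs are rare.* Let $E$ be the event that the following three statements hold for all $v=(t,y)\in B(70T)$.

(E1) The translate of $G_T$ to $v$ occurs in $\omega$.

(E2) $Q(y,w)$ is covered by a screen in one of the $T/2$ layers immediately to the left of $v$, and by a screen in one of the $T/2$ layers immediately to its right.

(E3) If $v$ is a center, then every screen in layers $t+1,\dots,t+T$ which covers some row of $Q(y,3m)$ covers all of $Q(y,3m)$.

By (S4) and (2), the probability that (E1) or (E2) fails somewhere is at most $K/N$. A failure of (E3) requires two marked vertices $(t,y)\in B(70T)$ and $(t',y')$ with $0<t'-t\le T$ and $s-3m<\|y'-y\|\le s+3m$. The expected number of such pairs is at most
$$KT^d\lambda\cdot Tms^{d-2}\lambda=KN^{2d}m/s=K/N.$$
Thus $P(E)\ge1-K/N$. We show that $\omega''=\omega'$ in $B(60T)$ on $E$.

Consider a piece with a vertex in $B(68T)$. Unless it is a single edge joining two screens, it has a vertex $v\in B(68T+1)$ outside the screens. Each of its vertices is reached from $v$ by an $\omega$-open path with no screen vertex except possibly the last. By (E1), this path stays within $w/2$ of the row of $v$ as long as it is within $T$ layers of $v$. It therefore cannot pass either of the screens given by (E2). So in both cases the piece has length at most $T$ and width at most $w$.

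Suppose that the piece touches a screen $H$. It does so by an exit or an entrance, and the width bound then shows that $H$ covers all rows of the piece. Consequently the piece lies entirely on one side of $H$: on the right for an exit, and on the left for an entrance. It follows that the piece touches at most one screen by entrances. If it contains no exit, it is therefore admissible.

Suppose instead that it contains an exit of $H(z)$, where $z=(t,y)$. Then $z\in B(70T)$. Let $t^+$ be the layer of $z^+$. By (E2) we have $t^+\le t+T/2$. By (E3), $H(z^+)$ covers $Q(y,3m)$, and no screen strictly between layers $t$ and $t^+$ covers any row of this cube. The piece is thus contained in $[t,t^+]\times Q(y,2m)$, and it touches no screen other than $H(z)$ and $H(z^+)$. Again it is admissible. Moreover, for each of its vertices outside the screens, the nearest screen vertex to the left in the same row belongs to $H(z)$. So the piece meets no link other than that of $z$.

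Now let $z=(t,y)$ be any center in $B(66T)$. As above, $H(z^+)$ covers $Q(y,3m)$, so it has a window $y^*$ with $\|y^*-y\|\le m/2$. By (E1) at $(t,y^*)$, there is an $\omega$-open path from layer $t$ to layer $t^+$ which stays within $w/2$ of row $y^*$ and whose interior lies strictly between these layers. Its first edge is an exit of $H(z)$, its last edge is an entrance of $H(z^+)$, and its interior avoids the screens. Hence it lies in one piece, and by the previous paragraph $z$ is served.

By (E2), every link with a vertex in $B(61T)$ starts in $B(66T)$, and so is not a connector. Every piece with an edge in $B(60T)$ is admissible and lies in $B(61T)$, and so is a connector. This proves that $\omega''=\omega'$ in $B(60T)$ on $E$.

STEP 3, *the limits as $N\to\infty$.* We have
$$P(\text{some screen intersects }B(10s))\le K\lambda s^d=K/N.\tag{3}$$
Together with Step 2, this shows that $\omega''=\omega$ in $B(10s)$ with probability at least $1-K/N$. Hence $\nu_N\to\mu$.

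Suppose that $E$ occurs and that the origin is in an infinite cluster of $\omega''$ but not in a screen. Then it belongs to an admissible piece which touches a screen. So some screen has a vertex in $[-T,T]\times Q(0,w)$ which is an end of one of its exits or entrances. The expected number of such screens is at most
$$K\lambda T\big(m^{d-1}+(sw/m)^{d-1}\big)=KN\big((m/s)^{d-1}+(w/m)^{d-1}\big)\le K/N.$$
Therefore $\theta(\nu_N)\le K/N$.

STEP 4, *properties (S2) and (S3).* Let $r\ge20T$. Suppose that each vertex of $B(r/4)$ has a screen vertex within distance $r/10$ on either side in its row. By (2), this fails with probability at most $Kr^de^{-cr/(Ns)}$. Since $r\ge T$, we have $r/(Ns)\ge r^{1/(10d+2)}$.

Under this supposition, the state in $\omega''$ of an edge $e$ at the origin can be found from $\omega$ and the marks in $B(r/2)$. Indeed, whether an edge lies in a screen or in an admissible piece, and in which piece, is decided within distance $2T$ of that edge. The links which contain $e$, or meet an admissible piece containing $e$, start within distance $T+r/10$ of the origin. To decide whether such a center $z$ is served, we find $z^+$ and the admissible pieces touching $H(z)$. These pieces lie in $B(r/4)$, so the links they meet start in $B(r/4+r/10)$.

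Now replace $\omega$ in $B(r/2)$ by its approximations from (S3). With the i.i.d. field consisting of $\xi$ and the marks, we obtain (S3) for $\nu_N$, with error
$$\delta'(r)=Kr^d\Big(\delta(\lfloor r/2\rfloor)+\exp\big(-cr^{1/(10d+2)}\big)\Big)\qquad(r\ge20T).$$
This expression is negligible and does not involve $N$. By (1), if $N$ is large then $\alpha_{\nu_N}(r)<\psi(r)$ for all $r\ge60T$.

For $r<60T$ we claim that
$$\alpha_{\nu_N}(r)\le\alpha_\mu(r)+K/N.\tag{4}$$
By Step 2 it suffices to prove this for $\omega'$. For $r\le10s$ it follows from (3). For $r>10s$, the configuration $\omega'$ in $B(x,r)$ is a function of $\omega$ in that box and of the marks in $B(x,r+5s)$. If $\|x-x'\|\ge3r$, the two enlarged boxes are disjoint. Given the marks, two events in $B(x,r)$ and $B(x',r)$ have covariance at most $\alpha_\mu(r)$ in absolute value. Their conditional probabilities are independent random variables. This proves (4).

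By (S2) and (1), there is $\kappa<1$ with $\alpha_\mu\le\kappa\psi$. Also $\psi(60T)=cN^{-(10d+2)/(12d)}$, and $10d+2<12d$. For large $N$ the last term of (4) is therefore smaller than $(1-\kappa)\psi(60T)$. So $\nu_N$ satisfies (S2).

STEP 5, *property (S4).* Here $N$ is fixed and $L\to\infty$. Given that $z$ is a center, the successive row displacements of $z,z^+,z^{++},\dots$ are independent and uniform on $Q(0,s)$, because the layers are i.i.d. By Hoeffding's inequality and (2), both of the following hold outside an event of negligible probability.

* For every center $z\in B(3L)$, the first $4L$ terms of this sequence lie within $L^{5/9}$ of the row of $z$.
* Some screen in layers $-2L,\dots,-L$ covers row $0$.

Start from the latter screen, and follow screens and connectors as in (∗) until reaching a screen beyond layer $L$. This takes at most $3L+1$ steps. It gives an open path within $L^{5/9}+2s+w$ of row $0$. Since $5/9<4/7$, part (ii) of $G_L$ holds for large $L$.

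For part (i), suppose that an open path from the origin in the slab $\{|t|\le L\}$ leaves $U_L$, and stop it when it first does so. For each screen $H(z)$ that it visits, let $z^*$ be the first term of $z,z^+,z^{++},\dots$ beyond layer $L$. By (∗), two distinct screens visited consecutively are of the form $H(z),H(z^+)$ in some order, so they have the same $z^*$. All visited centers therefore lie within $L^{5/9}$ of a single row. Between visits to screens, and before the first and after the last, the path stays in one connector. Its width is thus at most $2L^{5/9}+2s+2w<L^{4/7}$, a contradiction. So $\nu_N$ satisfies (S4). □

**Proof of Theorem 3.1:** Let $\mathcal P\subseteq\mathcal M(\psi)$ be the weak closure of $\mathcal S$. By (S1), the set $\{\theta>0\}$ is dense in $\mathcal P$. As a decreasing limit of continuous functions, $\theta$ is upper semicontinuous. Hence each set $\{\theta<1/k\}$ is open in $\mathcal P$, and by Proposition 3.3 it is dense. By Baire's theorem, $\{\theta=0\}$ is dense as well. Now apply Lemma 2.1. □

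We have not optimized the exponent $1/(12d)$. We do not know whether Theorem 3.1 holds for every rate, or for the class of $k$-dependent processes with $k$ fixed.

## 4 Estimating $I_{\{\theta>0\}}$ for associated planar processes

We begin with a standard renormalization inequality, valid in every dimension; compare [5]. Put $r_j=10^j$ and
$$a_j=\mu\big(B(r_j)\to\partial B(2r_j)\big).$$
A path from $B(r_{j+1})$ to $\partial B(2r_{j+1})$ crosses the annuli of scale $r_j$ around two points of $r_j\mathbf Z^d$, one on $\partial B(r_{j+1})$ and one on $\partial B(2r_{j+1})$. These points are at least $10r_j$ apart, and there are boundedly many choices for them. Hence, for some $K_0=K_0(d)$,
$$a_{j+1}\le K_0\big(a_j^2+\alpha_\mu(3r_j)\big).\tag{5}$$
When $d=2$, call a dual edge open if it crosses a closed edge, and identify the dual lattice with $\mathbf Z^2$ by a shift. The corresponding dual probabilities $a_j^*$ also satisfy (5).

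**Lemma 4.1:** *Suppose that $\alpha_\mu(r)\to0$. Suppose also that, for some $k$, we have $a_k\le1/(2K_0)$ and $\alpha_\mu(3r_j)\le1/(4K_0^2)$ for all $j\ge k$. Then $\sum\rho^ja_j<\infty$ for every $\rho\ge1$ with $\sum\rho^j\alpha_\mu(3r_j)<\infty$. When $d=2$, the same holds with $a^*$ in place of $a$.*

**Proof:** By induction, $a_j\le1/(2K_0)$ for $j\ge k$. Thus $a_{j+1}\le a_j/2+K_0\alpha_\mu(3r_j)$, and so $a_j\to0$. For large $j$, (5) now gives $a_{j+1}\le a_j/(2\rho)+K_0\alpha_\mu(3r_j)$. Multiply by $\rho^{j+1}$ and sum. □

In the plane,
$$\sum_j a_j^*<\infty\quad\text{implies}\quad\theta(\mu)>0.\tag{6}$$
Indeed, an open dual circuit around the origin with diameter in $[3r_j,3r_{j+1})$ crosses one of boundedly many annuli of scale $r_j$. By the Borel–Cantelli lemma, there are a.s. only finitely many open dual circuits around the origin. If all clusters were finite, every box would be surrounded by one.

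For the rest of this section let $d=2$. Let $\mathcal A(\psi)$ consist of those $\mu\in\mathcal M(\psi)$ which are invariant under all symmetries of $\mathbf Z^2$ and are **positively associated**, meaning that increasing events are positively correlated.

We use the theorem of Köhler-Schindler and Tassion [7, Theorem 1] in the following form. There is an increasing homeomorphism $h$ of $[0,1]$ such that, for every symmetric positively associated process and every $n\ge1$, if $[-n,n]\times[-4n,4n]$ is crossed from left to right with probability $u$, then $[-4n,4n]\times[-n,n]$ is crossed from left to right with probability at least $h(u)$.

**Theorem 4.2:** *Let $d=2$ and let $\psi$ be a rate. If $\sum\psi(r)/r<\infty$, then the indicator of $\{B(\lfloor\sqrt n\rfloor)\to\partial B(n)\}$ is a consistent estimator of $I_{\{\theta>0\}}$ on $\mathcal A(\psi)$. Otherwise there is no weakly consistent estimator of $I_{\{\theta>0\}}$ on $\mathcal A(\psi)$.*

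**Proof:** The series converges if and only if $\sum\psi(r_j)<\infty$.

CASE 1, *the series converges.* If $\theta(\mu)>0$, the estimator is eventually $1$ by ergodicity. Suppose that $\theta(\mu)=0$. By Lemma 4.1 and (6), we have $a_j^*>1/(2K_0)$ for all large $j$. By symmetry, the dual then crosses $[r_j,2r_j]\times[-2r_j,2r_j]$ from left to right with probability at least $1/(8K_0)$. The dual process is symmetric and positively associated. So by [7] it crosses a $4r_j\times2r_j$ rectangle in the long direction with probability at least $c$.

Center a horizontal and a vertical rectangle of this size at each of the $80$ points of $r_j\mathbf Z^2\cap\partial B(10r_j)$. Let $D_1,\dots,D_{160}$ be the corresponding dual crossing events, and let $D$ be their intersection. Then $\mu(D)\ge c$. On $D$ there is an open dual circuit in $B(13r_j)$ surrounding $B(2r_j)$.

For $i\le j$, put $A=\{B(r_i)\to\partial B(2r_j)\}$ and $v_{i,j}=\mu(A)$. We use a device of Newman [10]. The function $\sum_l I_{D_l}-I_D$ is decreasing and $A$ is increasing, so
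$$\operatorname{Cov}(I_A,I_D)\ge\sum_l\operatorname{Cov}(I_A,I_{D_l})\ge-160\psi(r_j).$$
Hence $v_{i,j+1}\le\mu(A\setminus D)\le(1-c)v_{i,j}+160\psi(r_j)$. For large $i$ this gives
$$v_{i,j}\le(1-c)^{j-i}+160\sum_{l<j}(1-c)^{j-1-l}\psi(r_l).$$
With $i=\lceil j/2\rceil+1$, the right side is summable in $j$. For $2r_j\le n<2r_{j+1}$ and $j$ large, the estimator can equal $1$ only if $B(r_i)\to\partial B(2r_j)$. By the Borel–Cantelli lemma it is eventually $0$.

CASE 2, *the series diverges.* Put $\epsilon_j=\eta\psi(4r_j)$, where $\eta>0$ is small. Fix $J\subseteq\{0,1,\dots\}$. Independently for each $j\in J$ and $x\in\mathbf Z^2$, with probability $\epsilon_jr_j^{-2}$, build a **fence** by closing all edges with exactly one end in $B(x,r_j)$. All remaining edges are open. The resulting process $\mu_J$ is symmetric, and it is positively associated by Harris' inequality.

A fence can have edges in both boxes in the definition of $\alpha(r)$ only if $4r_j\ge r$. The expected number of such fences is at most
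$$K\sum_{j:\,4r_j\ge r}\epsilon_j\,r/r_j\le K\eta\psi(r).$$
Without these fences the two boxes are independent. So $\alpha_{\mu_J}\le K\eta\psi$, and $\mu_J\in\mathcal A(\psi)$ for small $\eta$. The same count shows that fences with $j\ge k$ meet a fixed box with probability tending to $0$ as $k\to\infty$, uniformly in $J$. Thus $J\mapsto\mu_J$ is continuous for the product topology, and its image is compact.

If $J$ is finite, then $\alpha_{\mu_J}(r)=0$ for large $r$. Also $a_0^*\le K\eta$. For small $\eta$, Lemma 4.1 with $k=0$ and (6) give $\theta(\mu_J)>0$. If $J$ is cofinite, then $\sum_{j\in J}\epsilon_j=\infty$, so the origin is a.s. inside a fence and $\theta(\mu_J)=0$. The finite sets and the cofinite sets are both dense, so Lemma 2.1 applies. □

The rate of Theorem 3.1 satisfies $\sum\psi(r)/r<\infty$. Hence association and symmetry cannot both be dropped from Theorem 4.2.

## 5 Estimating the indicator function $I_{\{\chi<\infty\}}$

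The estimates of $\chi$ in Theorem 1.1 are always finite, so they never assert that $\chi=\infty$. We now ask when this can be decided. Put $\chi_q(\mu)=E_\mu|C|^q$. The result announced in the introduction is the case $d=2$, $q=1$ of the next theorem.

**Theorem 5.1:** *Let $d\ge2$ and $q\ge d-1$, and let $\psi$ be a rate. Let $\hat\gamma_n$ be $1$ if $B(n)$ contains no open path of diameter at least $\sqrt n$, and $0$ otherwise. If $\sum r^{dq-1}\psi(r)<\infty$, then $\hat\gamma_n$ is a consistent estimator of $I_{\{\chi_q<\infty\}}$ on $\mathcal M(\psi)$. Otherwise there is no weakly consistent estimator of $I_{\{\chi_q<\infty\}}$ on $\mathcal M(\psi)$.*

**Proof:** The series converges if and only if $\sum r_j^{dq}\psi(r_j)<\infty$. When it does, Lemma 4.1 shows that every $\mu\in\mathcal M(\psi)$ falls under one of the first two cases below.

CASE 1, *the series converges and $\sum r_j^{dq}a_j<\infty$.* Then $C$ is a.s. finite, and
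$$\chi_q\le|B(2)|^q+\sum_j|B(2r_{j+1})|^qa_j<\infty.\tag{7}$$
If $3r_j\le\sqrt n<3r_{j+1}$ and $\hat\gamma_n=0$, then one of a fixed family of $Kr_j^d$ annuli of scale $r_j$ is crossed. Since $\sum r_j^da_j<\infty$, we have $\hat\gamma_n=1$ eventually, a.s.

CASE 2, *the series converges and $a_j>1/(2K_0)$ for all large $j$.* We have $a_j\le|\partial B(r_j)|\,\mu(|C|\ge r_j)$. So $r^{d-1}\mu(|C|\ge r)$ does not tend to $0$, and $\chi_q\ge\chi_{d-1}=\infty$.

For large $j$, the box $B(r_{j-1}^2)$ contains at least $cr_j$ annuli of scale $r_j$ whose centers are at least $6r_j$ apart. By Chebyshev's inequality, the probability that none of them is crossed is at most $K(1/r_j+\psi(r_j))$, which is summable. If one of them is crossed, then $\hat\gamma_n=0$ whenever $r_{j-1}<\sqrt n\le r_j$. So $\hat\gamma_n=0$ eventually, a.s.

CASE 3, *the series diverges.* We use a Boolean model with finite clusters of infinite $q$th moment in mind, as in Hall [6]. Put $\epsilon_j=\eta(\psi(2r_j)-\psi(2r_{j+1}))$. Given $J\subseteq\{0,1,\dots\}$, open all edges of $B(x,r_j)$ with probability $\epsilon_jr_j^{-d}$, independently for each $j\in J$ and $x\in\mathbf Z^d$. All remaining edges are closed. Call the resulting process $\mu_J$. As in Theorem 4.2, the map $J\mapsto\mu_J$ is continuous, and
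$$\alpha_{\mu_J}(r)\le K\sum_{j:\,2r_j\ge r}\epsilon_j\le K\eta\psi(r),\qquad a_0\le K\eta.$$
Fix $\eta$ small, so that $\mu_J\in\mathcal M(\psi)$ for all $J$. If $J$ is finite, then $\alpha_{\mu_J}(r)=0$ for large $r$. So Lemma 4.1 with $k=0$ and (7) give $\chi_q(\mu_J)<\infty$.

For $j\in J$, with probability at least $c\epsilon_j$ the origin lies in an opened box of index $j$ and in none of any other index. These events are disjoint, so $\chi_q(\mu_J)\ge c\sum_{j\in J}\epsilon_jr_j^{dq}$. Finally,
$$\sum_j\epsilon_jr_j^{dq}\ge\frac12\sum_j\epsilon_j\sum_{i\le j}r_i^{dq}=\frac\eta2\sum_ir_i^{dq}\psi(2r_i)=\infty.$$
Thus $\chi_q(\mu_J)=\infty$ for cofinite $J$, and Lemma 2.1 completes the proof. □

## References

[1] Baldasso, R., (2026) No infinite clusters at criticality for two-dimensional dependent percolation under abstract hypotheses, arXiv:2607.13308.

[2] Dembo, A. and Peres, Y., (1994) A topological criterion for hypothesis testing, *Annals of Statistics*, **22**, 106–117.

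[3] Feng, Y., (2026) Polynomial decay of the one-arm probability for critical percolation in dimensions three and higher, arXiv:2612.24674.

[4] Ferrari, P. A., Landim, C. and Thorisson, H., (2004) Poisson trees, succession lines and coalescing random walks, *Annales de l'Institut Henri Poincaré (B)*, **40**, 141–152.

[5] Gouéré, J.-B., (2008) Subcritical regimes in the Poisson Boolean model of continuum percolation, *Annals of Probability*, **36**, 1209–1220.

[6] Hall, P., (1985) On continuum percolation, *Annals of Probability*, **13**, 1250–1266.

[7] Köhler-Schindler, L. and Tassion, V., (2023) Crossing probabilities for planar percolation, *Duke Mathematical Journal*, **172**, 809–838.

[8] Maekawa, M., (1985) A $\sqrt N$ algorithm for mutual exclusion in decentralized systems, *ACM Transactions on Computer Systems*, **3**, 145–159.

[9] Meester, R. and Steif, J. E., (1998) Consistent estimation of percolation quantities, *Statistica Neerlandica*, **52**, 226–238.

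[10] Newman, C. M., (1980) Normal fluctuations and the FKG inequalities, *Communications in Mathematical Physics*, **74**, 119–128.

[11] Nobel, A. B., (2006) Hypothesis testing for families of ergodic processes, *Bernoulli*, **12**, 251–269.
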